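# Bounds on the Informativeness of Representatives of AMP Chain Graph Equivalence Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An arrow of a chain graph is *spurious* if some AMP Markov equivalent chain graph lacks it. We ask how few spurious arrows a representative of an equivalence class can have, provided that it belongs to the class and is *label-free*, that is, independent of the names of the variables. The largest deflagged graph is the best label-free representative that never withdraws a flag when nodes are added. Yet on $n$ nodes it can have $n^2/2-O(n^{3/2})$ spurious arrows when an equivalent graph has none. We construct in polynomial time a label-free representative with at most $n-1$ times the minimum number of spurious arrows. This is optimal up to a constant factor: for $n\ge 8$, no label-free representative guarantees a ratio below $(n-7)/2$. Finally, computing a label-free representative whose set of lines no other label-free representative can enlarge is polynomial-time equivalent to graph canonization.

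**Keywords:** chain graph, AMP Markov equivalence, largest deflagged graph, invariant arrow, lower bound, graph canonization

## 1. Introduction

Under the AMP interpretation of Andersson, Madigan and Perlman (2001), many chain graphs can define the same statistical model, and it is convenient to let one of them stand for its Markov equivalence class. Ideally, each arrow of the chosen graph is *invariant*, that is, shared by the whole class. Any other arrow suggests a direction that the model does not determine, and we call it *spurious*.

For acyclic directed graphs the ideal is attained by the essential graph (Andersson et al., 1997), and under the LWF interpretation by the largest chain graph (Frydenberg, 1990). In the AMP case it may be unattainable. The graphs $a\to c\leftarrow b$, $\;a\to c-b$ and $a-c\leftarrow b$ form a class with no invariant arrow and no undirected member.

Two representatives have been proposed for AMP classes: the AMP essential graph (Andersson and Perlman, 2006) and the *largest deflagged graph* (Roverato and Studený, 2006). In their Section 7, Roverato and Studený ask that a representative be singled out by its properties, be constructible in practice, and show non-invariant edges as lines. They prefer their graph to the essential graph on the last ground. This leaves open how much better one can do under the same three requirements.

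Later work does not settle this. The feasible mergings of Sonntag and Peña (2015) lead to *minimally oriented* graphs, whose sets of arrows are minimal under inclusion (Peña, 2018, Lemma 2). A class may contain several of these, so a choice remains. Peña (2018) gives an algorithm that finds the invariant arrows, which can then be shown by additional marks on the essential graph. We are concerned with representatives that are ordinary chain graphs in the class. For these we know of no earlier guarantee on the number of spurious arrows, and of no lower bound on such a guarantee.

We formalize the first requirement by asking that the representative be *label-free*: renaming the variables only renames the representative. With $n$ denoting the number of nodes, our results are as follows.

1. The largest deflagged graph is the largest label-free representative among those that keep their flags when nodes are added. However, it can have $n^2/2-O(n^{3/2})$ spurious arrows when the minimum over the class is zero.

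2. There is a label-free representative, computable in polynomial time, with at most $n-1$ times the minimum number of spurious arrows.

3. For $n\ge8$, no label-free representative guarantees a ratio below $(n-7)/2$, whatever its running time. For classes whose symmetries have node orbits of size at most $s$, the best possible ratio is exactly $s$.

4. Computing a label-free representative whose set of lines cannot be enlarged in a label-free way is polynomial-time equivalent to graph canonization. Coming within a factor $n^{1-\varepsilon}$ of the best label-free representative, by a label-free method, is at least as hard as graph isomorphism.

Sections 2 and 3 contain the definitions. Section 4 examines the largest deflagged graph, Section 5 gives the upper bounds and Section 6 the lower bounds. Open questions are collected in Section 7, and three longer proofs are in the Appendix.

## 2. Basic Concepts

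Graphs have a finite node set $N$ with $|N|=n$. Two nodes are joined by at most one edge, which is an *arrow* $a\to b$ or a *line* $a-b$. The *underlying graph* is obtained by making every edge a line. A *leaf* is a node adjacent to exactly one node.

Given an undirected graph $E$ and a function $f:N\to\mathbb Z$, let $E_f$ be the graph in which an edge $ab$ of $E$ becomes $a\to b$ if $f(a)<f(b)$ and stays a line if $f(a)=f(b)$. The *chain graphs* (CGs) are exactly the graphs $E_f$, and we call $f$ a *level function* of $E_f$. The *components* of a CG $H$ are the connected components formed by its set of lines $L(H)$. For CGs with the same underlying graph, $H\ge G$ means that every arrow of $H$ is an arrow of $G$.

A *vee* is a triple $(a,c,b)$ in which $a$ and $b$ are distinct, non-adjacent, and both adjacent to the *centre* $c$. It is a *triplex* if it forms an immorality $a\to c\leftarrow b$ or one of the *flags* $a\to c-b$ and $a-c\leftarrow b$. The *boundary* of $c$ consists of its parents and the nodes joined to it by lines. Thus the triplexes centred at $c$ correspond to the non-adjacent pairs in its boundary that include a parent.

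Two CGs are AMP Markov equivalent iff they have the same underlying graph and the same triplexes (Andersson et al., 2001, Theorem 5). A *class* $\mathbb H$ always means an equivalence class of this relation, and its graphs are its *members*.

**Lemma 1** *Let $\mathbb H$ have underlying graph $E$. Then $E_f\in\mathbb H$ iff the following hold for every vee $(a,c,b)$.*

*(T) If it is a triplex of $\mathbb H$, then $\max\{f(a),f(b)\}\le f(c)$ and the three levels are not all equal.*

*(N) Otherwise, $f(c)<\max\{f(a),f(b)\}$ or the three levels are all equal.*

**Proof** The conclusion of (T) says that the vee is a triplex of $E_f$. The conclusion of (N) is its negation. ■

We often use the following consequence of (N).

(P) If the vee $(a,c,b)$ is not a triplex and $a\to c$ in a member, then $c\to b$ in that member.

Our examples need parts that are the same throughout a class. Call a component $Z$ of a CG an *anchor* if $|Z|\ge2$, every node of $Z$ has a parent that is a leaf, and no node has two children in $Z$.

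**Lemma 2** *If $Z$ is an anchor of $G$, then every edge with an end in $Z$ has the same form in all CGs equivalent to $G$.*

**Proof** Let $f$ be a level function of an equivalent CG. Take $z\in Z$, a line $z-z'$ of $G$, and a leaf parent $p$ of $z$. The triplex $(p,z,z')$ gives $f(z')\le f(z)$. Exchanging $z$ and $z'$ gives equality.

If $y\to z$ in $G$, then $y$ is not adjacent to $z'$, so $(y,z,z')$ is a triplex and (T) gives $f(y)<f(z)$. In particular, $f(p)<f(z)$. If $z\to y$ in $G$, then (P) applied to $(p,z,y)$ gives $f(z)<f(y)$. ■

## 3. Representatives of AMP Equivalence Classes

This section recalls the known representatives and defines the quantities by which we compare them.

### 3.1 Deflagged Graphs

A flag is *essential* if it occurs in every member of the class. A member is *deflagged* if all its flags are essential. Roverato and Studený (2006, Propositions 6 and 8, Corollary 13) prove that every class has a deflagged member $H^\downarrow$ with $H^\downarrow\ge H$ for all deflagged members $H$. This is the largest deflagged graph. Their deflagging and component merging procedures obtain it from any member, and both take polynomially many steps.

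The AMP essential graph has $a\to b$ iff some member has $a\to b$ and none has $a\leftarrow b$. It is itself a member and is deflagged (Andersson and Perlman, 2006, Theorem 3.2 and Lemma 3.2(a)).

### 3.2 Spurious Arrows

**Definition 3** *(spurious arrow)* An arrow of $H\in\mathbb H$ is *spurious* if some member of $\mathbb H$ does not have this arrow. We write $d(H)$ for the number of spurious arrows of $H$, and $\mathrm{opt}(\mathbb H)$ for the minimum of $d(H)$ over $\mathbb H$.

Let $W$ denote the set of edges that are lines in at least one member.

**Lemma 4** *The spurious arrows of $H$ are the edges in $W\setminus L(H)$.*

**Proof** Edges in $W\setminus L(H)$ are clearly spurious arrows. Conversely, a spurious arrow is a line in some member or is reversed in some member. In the second case it is a line in the AMP essential graph, which is a member. ■

### 3.3 Label-Free Representatives

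A bijection $\pi$ between node sets carries a CG $H$ to a CG $\pi H$, and a class $\mathbb H$ to a class $\pi\mathbb H$.

**Definition 5** *(label-free representative)* A *representative* is a map $R$ assigning to every class, over any node set, one of its members. It is *label-free* if $R(\pi\mathbb H)=\pi R(\mathbb H)$ for all $\pi$ and $\mathbb H$.

Both representatives of Section 3.1 are label-free. To *compute* $R$ means to obtain $R(\mathbb H)$ from an arbitrary member of $\mathbb H$.

An *automorphism* of $\mathbb H$ is a permutation $\pi$ of $N$ with $\pi\mathbb H=\mathbb H$. *Orbits* of nodes and edges refer to the group of these automorphisms. A member, or a set of edges, is *symmetric* if every automorphism maps it to itself.

**Lemma 6** *A member $H$ of $\mathbb H$ equals $R(\mathbb H)$ for some label-free $R$ iff it is symmetric.*

**Proof** Necessity follows from the definition. If $H$ is symmetric, then $R(\pi\mathbb H)=\pi H$ is well defined on the classes isomorphic to $\mathbb H$. On all other classes take the largest deflagged graph. ■

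We write $\mathrm{sym}(\mathbb H)$ for the minimum of $d(H)$ over symmetric members. By Lemma 6, it is the best value that a label-free representative can attain on $\mathbb H$.

## 4. Scope of the Largest Deflagged Graph

We first identify a property under which the largest deflagged graph cannot be improved, and then show what this property costs.

For $\emptyset\ne A\subseteq N$, the subgraphs induced on $A$ by the members of $\mathbb H$ are equivalent CGs. Let $\mathbb H_A$ be the class containing them.

**Definition 7** *(monotone representative)* A representative $R$ is *monotone* if, for all $\mathbb H$ and $A$, every flag of $R(\mathbb H_A)$ is a flag of $R(\mathbb H)$.

**Theorem 8** *A label-free representative is monotone iff all its values are deflagged. Hence the largest deflagged graph is monotone, and $H^\downarrow\ge R(\mathbb H)$ for every monotone label-free $R$.*

**Proof** An essential flag of $\mathbb H_A$ occurs in every member of $\mathbb H$. This proves sufficiency.

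For necessity, suppose that $R(\mathbb H)$ has a non-essential flag $a\to c-b$. Every flag of $H^\downarrow$ is essential and so occurs in $R(\mathbb H)$. Therefore the triplex $(a,c,b)$ is an immorality in $H^\downarrow$.

Add to $H^\downarrow$ a node $b'$ with the same level and the same adjacent nodes as $b$, leaving $b$ and $b'$ non-adjacent. Let $\mathbb H'$ be the class of the resulting CG. It has the triplex $(b,c,b')$. Deleting $b'$ gives the class $\mathbb H$, and deleting $b$ gives $\mathbb H$ with $b$ renamed $b'$. Since $R$ is monotone and label-free, $R(\mathbb H')$ contains both $a\to c-b$ and $a\to c-b'$. Then $(b,c,b')$ is not a triplex of $R(\mathbb H')$, a contradiction. ■

**Proposition 9** *Let $r\ge2$.*

*(i) There is a class on $r^2+r+6$ nodes with $\mathrm{opt}=0$ in which every deflagged member has at least $r^3(r-1)/2$ spurious arrows.*

*(ii) There is a class on $r^2+r+7$ nodes with $\mathrm{opt}\le1$ in which every member $H$ with $L(H)\supseteq L(H^\downarrow)$ has at least $r^3(r-1)/2$ spurious arrows.*

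The proof is in the Appendix. In both parts the bound is $n^2/2-O(n^{3/2})$, so almost all pairs of nodes carry a spurious arrow. Part (i) applies to both known representatives. Part (ii) shows that further merging of components of $H^\downarrow$ is not enough: a nearly optimal representative must sometimes direct a line of $H^\downarrow$.

## 5. A More Informative Representative

Call a set of edges $F$ *admissible* if $F\subseteq L(H)$ for some member $H$. We first show how to obtain such a member without making arbitrary choices. We then select a large admissible set, again without choices.

### 5.1 Peeling Algorithm

For $S\subseteq N$, let $\Delta(S,F)$ be the auxiliary digraph on $S$ with the following arcs:

- $a\Rightarrow b$ and $b\Rightarrow a$ for every edge $ab\in F$ inside $S$;
- $a\Rightarrow c$ and $b\Rightarrow c$ for every triplex $(a,c,b)$ inside $S$;
- $c\Rightarrow a$ and $c\Rightarrow b$ for every other vee $(a,c,b)$ inside $S$.

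A *sink set* is a strongly connected component that no arc leaves. A set *contains* a triplex if it contains all three of its nodes. Algorithm 1 builds a level function from the top down, in the manner of Dor and Tarsi (1992) and of algorithms for temporal constraints (Bodirsky and Kára, 2010).

**Algorithm 1** `Peel`$(\mathbb H,F)$.

1. Put $S=N$.
2. While $S\ne\emptyset$:
   - let $T$ be the union of all sink sets of $\Delta(S,F)$ that contain no triplex;
   - if $T=\emptyset$, report failure and stop;
   - put $f(v)=|S|$ for all $v\in T$, and then remove $T$ from $S$.
3. Return $E_f$, where $E$ is the underlying graph.

The algorithm runs in polynomial time. It uses only $E$, the triplexes and $F$, and it commutes with renaming the nodes. In particular, its output is symmetric whenever $F$ is.

**Proposition 10** *Algorithm 1 succeeds iff $F$ is admissible. It then returns a member $H$ with $F\subseteq L(H)$.*

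**Proof** Suppose that $F\subseteq L(E_g)$ for a member $E_g$, and let $S\neq\emptyset$. By Lemma 1, the set on which $g$ attains its maximum over $S$ contains no triplex, and no arc of $\Delta(S,F)$ leaves it. It therefore includes a sink set containing no triplex, so the algorithm does not fail.

Conversely, suppose that the algorithm succeeds. In each round no arc leaves $T$. Also, $T$ contains no triplex $(a,c,b)$, since the arcs $a\Rightarrow c$ and $b\Rightarrow c$ would put the three nodes in one sink set.

Given a vee $(a,c,b)$, consider the first round in which $T$ meets it. The vee lies inside $S$, and the nodes of $T$ receive a higher level than the rest of $S$.

- If the vee is a triplex, then $c\in T$ and at least one of $a,b$ is outside $T$. So (T) holds.
- Otherwise, either $c\in T$ and all three nodes are in $T$, or $c\notin T$ and one of $a,b$ is in $T$. So (N) holds.

Thus $E_f\in\mathbb H$. The two ends of an edge of $F$ are removed in the same round, so $F\subseteq L(E_f)$. ■

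### 5.2 Overall Procedure

For $e\in W$, let $\lambda(e)$ be the maximum number of edge-disjoint paths joining the ends of $e$ in the undirected graph $(N,W)$.

**Algorithm 2** `Representative`$(\mathbb H)$.

1. Find $W$ by calling `Peel`$(\mathbb H,\{e\})$ for every edge $e$.
2. Compute $\lambda(e)$ for every $e\in W$, and put $F_t=\{e\in W:\lambda(e)>t\}$.
3. Return `Peel`$(\mathbb H,F_t)$ for the least integer $t\ge0$ for which it succeeds.

**Theorem 11** *Algorithm 2 computes in polynomial time a label-free representative $R$ such that, for every class on $n$ nodes,*
$$d(R(\mathbb H))\le(n-1)\,\mathrm{opt}(\mathbb H).$$

**Proof** Step 2 consists of maximum flow computations, and Step 3 stops because $F_{n-1}=\emptyset$. Every step commutes with renaming the nodes.

Let $H$ be a member with $d(H)=\mathrm{opt}(\mathbb H)$, and let $e\in W$ be an arrow of $H$. Its ends have different levels, so every path joining them in $(N,W)$ uses an arrow of $H$. That arrow is spurious by Lemma 4. Hence $\lambda(e)\le d(H)$. It follows that $F_{d(H)}\subseteq L(H)$, so the value $t$ found in Step 3 is at most $\mathrm{opt}(\mathbb H)$.

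It remains to count $W\setminus F_t$. We use the forest decomposition of Nagamochi and Ibaraki (1992). Remove a maximal forest from $W$, then a maximal forest from the rest, and so on, $t$ times. If an edge survives, its ends are joined by the edge itself and by a path in each forest, so it belongs to $F_t$. Therefore
$$d(R(\mathbb H))\le|W\setminus F_t|\le t(n-1).\qquad\blacksquare$$

In particular, if a class has a member without spurious arrows, Algorithm 2 returns it. One may also return $H^\downarrow$ whenever $d(H^\downarrow)\le d(R(\mathbb H))$. This variant keeps all the properties in Theorem 11 and is never worse than the largest deflagged graph.

### 5.3 Classes with Small Orbits

If running time is disregarded, the ratio can be bounded by the number of mutually interchangeable variables.

**Proposition 12** *If every node orbit of $\mathbb H$ has at most $s$ elements, then $\mathrm{sym}(\mathbb H)\le s\cdot\mathrm{opt}(\mathbb H)$.*

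**Proof** Let $d(H)=\mathrm{opt}(\mathbb H)$, and let $F$ be the union of the edge orbits contained in $L(H)$. Then `Peel`$(\mathbb H,F)$ is a symmetric member with at most $|W\setminus F|$ spurious arrows. Since $W$ is symmetric, it suffices to show that each edge orbit $O\subseteq W\setminus F$ contains at least $|O|/s$ arrows of $H$.

Choose an arrow $a\to b$ of $H$ in $O$. Let $\delta$ be the smaller of the degrees of $a$ and $b$ in $(N,O)$. Every edge of $O$ meets the orbit of the end having degree $\delta$, so $|O|\le s\delta$.

The connected component of $(N,O)$ containing $ab$ is edge-transitive and has minimum degree $\delta$. The connectivity of a connected edge-transitive simple graph equals its minimum degree (Watkins, 1970). By Menger's theorem, $O$ therefore contains $\delta$ edge-disjoint paths from $a$ to $b$. Each of them uses an arrow of $H$. ■

## 6. Lower Bounds

There are two obstacles to further improvement. A class may have symmetries, and it may be hard to break ties between parts of a class that merely look alike.

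### 6.1 The Obstacle of Symmetry

**Theorem 13** *(i) For every $n\ge8$ there is a class on $n$ nodes with $\mathrm{opt}=1$ on which every label-free representative has at least $(n-7)/2$ spurious arrows.*

*(ii) For every $s\ge2$ there is a class with $\mathrm{opt}=1$ and $\mathrm{sym}=s$ whose node orbits have at most $s$ elements.*

*In both cases the largest deflagged graph is the only symmetric member.*

**Proof** Let $q\ge2$ divide $k$. The *ring* with parameters $(k,q)$ has nodes $p_j,z_j$ for $j\in\mathbb Z_q$ and $u_i,v_i$ for $i\in\mathbb Z_k$. All pairs of nodes $z_j$ are joined by lines. Writing $\bar\imath$ for $i$ modulo $q$, the arrows are
$$p_j\to z_j,\qquad z_{\bar\imath}\to u_i,\qquad z_{\bar\imath}\to v_i,\qquad u_i\to v_i,\qquad u_i\to v_{i+1}.$$
For $I\subseteq\mathbb Z_k$, let $G_I$ be obtained by turning $u_i\to v_i$ into a line for each $i\in I$. We claim that the class of the ring is $\{G_I: I\ne\mathbb Z_k\}$.

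Consider a member with level function $f$. The nodes $z_j$ form an anchor, so all edges meeting them are as in the ring. Because $q\ge2$, the triple $(z_{\bar\imath},u_i,v_{i+1})$ is a vee. It is not a triplex, so (P) gives $f(u_i)<f(v_{i+1})$. The triplex $(u_i,v_i,u_{i-1})$ gives $f(u_i)\le f(v_i)$. Thus the member is some $G_I$. If $I=\mathbb Z_k$, then $f(u_i)<f(u_{i+1})$ for all $i\in\mathbb Z_k$, which is impossible.

Conversely, let $I\ne\mathbb Z_k$. Adding 1 to all indices preserves the ring, so we may assume $0\notin I$. A level function of $G_I$ is given by
$$f(p_j)=-2,\qquad f(z_j)=-1,\qquad f(u_i)=2i\quad(0\le i<k),\qquad f(v_0)=2k,$$
and, for $0<i<k$, by $f(v_i)=2i$ if $i\in I$ and $f(v_i)=2i+1$ otherwise. So $G_I$ is a CG.

Only triplexes centred at some $u_i$ or $v_i$ could depend on $I$. The boundary of $u_i$ lies in the adjacent pair $\{z_{\bar\imath},v_i\}$, so $u_i$ is the centre of no triplex. The boundary of $v_i$ is always $\{z_{\bar\imath},u_i,u_{i-1}\}$, and both its non-adjacent pairs include the parent $u_{i-1}$. This proves the claim.

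It follows that $d(G_I)=k-|I|$ and $\mathrm{opt}=1$. The shift of indices is an automorphism taking $G_I$ to $G_{I+1}$, so no member other than $G_\emptyset$ is symmetric. Hence $G_\emptyset=H^\downarrow$ and $\mathrm{sym}=k$.

For (i), take $q=2$ and the largest even $k$ with $2k+4\le n$, and add isolated nodes to reach $n$. Then $k\ge(n-7)/2$.

For (ii), take $q=k=s$. Automorphisms preserve $G_\emptyset$, and hence the length of the longest path of arrows ending at a node. This length is $0,1,2,3$ for the nodes $p_j,z_j,u_i,v_i$ respectively. So each orbit has at most $s$ elements. ■

Thus Proposition 12 is exact, and the ratio in Theorem 11 is within a factor $2+o(1)$ of the best possible.

### 6.2 The Obstacle of Computation

We now compare a label-free representative only with other label-free representatives.

**Definition 14** *(unimprovable member)* A symmetric member $H$ is *unimprovable* if there is no symmetric member $H'$ with $L(H')\supsetneq L(H)$. Otherwise it is *improvable*.

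*Graph canonization* is the task of ordering the nodes of any given undirected graph so that isomorphic graphs receive identical adjacency matrices. It is at least as hard as graph isomorphism, and it can be done in quasipolynomial time (Babai, 2019). Despite recent progress on isomorphism (see, for example, Hajiaghayi and JafariRaviz, 2026), we know of no polynomial-time algorithm for either problem.

**Theorem 15** *The following tasks are polynomial-time equivalent, in the sense that an oracle for any solution of one yields a polynomial-time solution of each of the others.*

*(a) Graph canonization.*

*(b) Computing a label-free representative all of whose values are unimprovable.*

*(c) Computing a label-free representative that differs from $H^\downarrow$ whenever $H^\downarrow$ is improvable.*

The proof is in the Appendix. Together with Babai's theorem, it gives a solution of (b) that runs in quasipolynomial time and also satisfies the bound of Theorem 11.

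Approximation does not remove the difficulty, and for procedures made of local rules the lower bound is unconditional. Call a representative *$\ell$-definable* if there is a formula $\varphi(x,y)$ of infinitary counting logic with $\ell$ variables which, evaluated in any member of any class $\mathbb H$, defines the lines of $R(\mathbb H)$. The formula may use the relations "arrow" and "line".

For suitable $\ell$, this covers any representative obtained from finitely many rules that each inspect a bounded number of nodes and are applied repeatedly, at all matching places at once (see Otto, 1997). The blocking rules of Roverato and Studený (2006) are rules of this kind.

**Theorem 16** *(i) Let $0<\varepsilon\le1$. If a label-free representative computable in polynomial time satisfies $d(R(\mathbb H))\le n^{1-\varepsilon}\,\mathrm{sym}(\mathbb H)$ for all classes, then graph isomorphism is decidable in polynomial time.*

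*(ii) For every $\ell\ge2$ there are a constant $c_\ell>0$ and arbitrarily large classes with $\mathrm{sym}=1$ on which every $\ell$-definable representative equals $H^\downarrow$ and has at least $c_\ell\,n$ spurious arrows.*

The proof is also in the Appendix.

## 7. Conclusions

The largest deflagged graph is the best label-free representative if flags must persist when nodes are added. Without that condition it can be improved greatly. The best ratio to the minimum number of spurious arrows that a label-free representative can guarantee is of order $n$, and this order is attained in polynomial time. Making every possible label-free improvement is exactly as hard as graph canonization.

These are worst-case results about one criterion. The largest deflagged graph has other merits. For instance, it has no flags whenever some member has none, and our representative gives up this property.

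Two questions remain. First, we have not determined the constant in the optimal ratio, which lies between $(n-7)/2$ and $n-1$. By Proposition 12, a class with ratio above $n/2$ would need an orbit containing more than half of the nodes. Second, all our lower bound examples use essential flags. Do the same bounds hold for classes that contain an acyclic directed graph?

## Appendix A. Proofs

### Proof of Proposition 9

Let $C$ consist of nodes $l,m,m_1,\dots,m_r$ and disjoint sets $A_1,\dots,A_r$ of $r$ nodes each. Join the following pairs by lines:

- $l$ and $m$;
- any two of $m,m_1,\dots,m_r$;
- any two nodes of $A_1\cup\dots\cup A_r$;
- $m_j$ and every node of $A_i$, whenever $i\le j$.

Add four nodes forming $p\to z-z'\leftarrow p'$, and arrows $z\to y$ for all $y\in C\setminus\{l\}$. Call this CG $G$. Let $G'$ be obtained from $G$ by adding a node $u$ with arrows to $z$ and to every node of $C$. In both graphs $\{z,z'\}$ is an anchor.

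**Fact 1** *A member of the class of $G$ or of $G'$ that has $l\to m$ has at least $r^3(r-1)/2$ spurious arrows.*

**Proof** No vee inside $C$ is a triplex. Let $y\in A_i$ and $y'\in A_j$ with $i<j$. Applying (P) successively to the vees $(l,m,m_i)$, $(m,m_i,y)$ and $(m_i,y,y')$ gives $y\to y'$. These $\binom r2r^2$ edges are lines in $G$ and in $G'$. ■

Let $D$ have the underlying graph of $G$, with levels increasing along the list
$$\{p,p',l\},\quad\{z,z'\},\quad\{m\},\quad\{m_1,\dots,m_r\},\quad A_1,\quad\dots,\quad A_r.$$
Define $D'$ from $G'$ in the same way, putting $u$ in the first set.

**Fact 2** *$D$ and $D'$ are deflagged members of the classes of $G$ and $G'$ respectively.*

**Proof** The edges meeting the anchor are unchanged. So are the triplexes centred in it, and the flags among them are essential by Lemma 2. The boundaries of $p$, $p'$ and $u$ have at most one element. The node $u$ is adjacent to $z$ and to all of $C$, so it belongs to no vee centred in $C$. It therefore remains to compare the triplexes centred in $C$ in $G$ and $D$.

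In $G$ such a triplex must contain the parent $z$ and a node of $C$ not adjacent to $z$. So the only one is $(z,m,l)$.

In $D$ the boundary of $l$ is empty, and that of $m$ gives the immorality $z\to m\leftarrow l$. The boundary of $m_j$ lies in $\{z,m,m_1,\dots,m_r\}$. The boundary of a node of $A_i$ lies in $\{z,m_i,\dots,m_r\}\cup A_1\cup\dots\cup A_i$. In each of these two sets all pairs are adjacent, so there are no further triplexes. ■

For (i), every arrow of $G$ meets the anchor, so $d(G)=0$. By Fact 2, neither flag on $(z,m,l)$ is essential. Hence every deflagged member has $l\to m$, and Fact 1 applies.

For (ii), Lemma 2 shows that a level function $f$ of any member of the class of $G'$ satisfies $f(u)<f(z)<f(y)$ for all $y\in C\setminus\{l\}$. So only the arrow $u\to l$ of $G'$ can be spurious, and $\mathrm{opt}\le1$. The deflagged graph $D'$ has the line $u-l$, hence so does $H^\downarrow$. Any member with this line satisfies $f(l)=f(u)<f(m)$, and Fact 1 applies. ■

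### Proof of Theorem 15

Every solution of (b) is a solution of (c). We show that (a) yields (b) and that (c) yields (a).

**From (a) to (b).** By the standard encoding of relational structures as graphs (Miller, 1979), canonization extends to CGs, with or without a marked edge. The automorphisms of $\mathbb H$ are those of $H^\downarrow$. We can therefore find the edge orbits by comparing copies of $H^\downarrow$ with one edge marked.

Order the nodes of $H^\downarrow$ canonically, and list the edge orbits in the order of their lexicographically first edges. This list commutes with renaming. Indeed, the canonical orders of $H^\downarrow$ and $\pi H^\downarrow$ define an isomorphism $\sigma$ between them. Since $\sigma^{-1}\pi$ is an automorphism, $\sigma$ and $\pi$ map each orbit to the same set.

Start with the set $F$ of lines of the graph returned by Algorithm 2. Go through the list, adding an orbit to $F$ whenever the union is admissible, as tested by Algorithm 1. Return $H=$ `Peel`$(\mathbb H,F)$. This defines a label-free representative that satisfies the bound of Theorem 11.

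Suppose that $H'$ is symmetric and $L(H')\supseteq L(H)$. Then $L(H')$ contains $F$ at every stage, so each orbit in $L(H')$ was accepted when its turn came. Hence $L(H')\subseteq F\subseteq L(H)$, and $H$ is unimprovable.

**From (c) to (a).** A *tag* is a triple $(X,\chi,x)$, where $X$ is a connected undirected graph with at least two nodes, $\chi$ assigns a positive integer colour to each node, and $x$ is a node called the root. Isomorphisms of tags preserve colours and roots.

To *attach* a tag to a non-isolated node $a$ of a CG, add a new copy of $X$ made of lines, give each node $y$ of the copy $\chi(y)$ new leaf parents, and add the arrow $a\to x$. The tag can be read off from the resulting graph: colours count leaf parents, and the root is the only node of the copy with a parent that is not a leaf.

**Fact 3** *After a tag is attached, the members of the new class are exactly the members of the old class with that tag attached.*

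**Proof** The copy of $X$ is an anchor, so the new edges are the same in all new members. Deleting the new nodes from a new member gives an old member.

Conversely, attach the tag to any old member. Placing the new leaves at the lowest level and the copy at the highest shows that the result is a CG. Boundaries of old nodes are unchanged, and the triplexes centred at new nodes do not depend on the member chosen. ■

Given tags $\mathbf X_1,\dots,\mathbf X_k$ with $k\ge2$, take the CG with arrows $a_i\to c$ for $i=1,\dots,k$, and attach $\mathbf X_i$ to $a_i$. Call the result $Q$.

By (T) and Fact 3, the class of $Q$ consists of $Q$ and the graphs $Q_i$ in which the single arrow $a_i\to c$ is made a line. Each $Q_i$ has a non-essential flag, so $Q=H^\downarrow$. Every automorphism fixes $c$, the only node of $Q$ with neither children nor lines. Some automorphism takes $a_i$ to $a_j$ iff $\mathbf X_i\cong\mathbf X_j$. Thus $Q_i$ is symmetric iff $\mathbf X_i$ is isomorphic to no other tag in the list.

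A solution $R$ of (c) now provides two operations.

- *Comparison.* For $k=2$, it returns $Q$ iff $\mathbf X_1\cong\mathbf X_2$.
- *Selection.* For pairwise non-isomorphic tags it returns some $Q_i$, and we say that it selects $\mathbf X_i$. Two lists with the same isomorphism types, in any order, give isomorphic classes. As $R$ is label-free, the type selected depends only on the set of types offered.

We canonize a graph by fixing its nodes one at a time, as in the usual passage from invariants to canonical forms (Gurevich, 1997). Let $X$ be connected with at least two nodes, and suppose that $x_1,\dots,x_{j-1}$ have been chosen. Let $\chi$ give $x_h$ the colour $h+1$, and all unchosen nodes the colour 1.

By comparison, sort the tags $(X,\chi,y)$, for unchosen $y$, into isomorphism types, and keep one tag of each type. If one tag remains, let $x_j$ be its root. Otherwise let $x_j$ be the root of the selected tag.

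By induction on $j$, the isomorphism type of $(X,x_1,\dots,x_j)$ depends only on that of $X$. Hence the final order gives a canonical adjacency matrix. For a disconnected graph, use the order found for its complement, which is connected. There are polynomially many calls to $R$, each on a graph of polynomial size. ■

### Proof of Theorem 16

Let $X$ and $Y$ be undirected graphs with $w\ge1$ nodes each. Make each into a tag by adding a root adjacent to all its nodes and using the colour 1 throughout. For even $k\ge2$, take the ring with parameters $(k,2)$. Attach the tag of $Y$ to $u_0$, and the tag of $X$ to every other $u_i$. The number of nodes is
$$n=2k(w+2)+4\le(2w+6)k.$$

By Fact 3 and the proof of Theorem 13, the members are the tagged graphs $G_I$ with $I\ne\mathbb Z_k$, and $d(G_I)=k-|I|$. For $i\in I$ the flag $u_{i-1}\to v_i-u_i$ is not essential, so $H^\downarrow=G_\emptyset$.

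**Fact 4** *If $X\cong Y$, then $G_\emptyset$ is the only symmetric member. Otherwise $\mathrm{sym}=1$.*

**Proof** In the first case, the shift of indices extends to an automorphism of the tagged ring.

In the second case, consider any automorphism. It preserves $G_\emptyset$ and permutes the arrows $u_i\to v_i$, since these are its spurious arrows. The root of the tag at $u_i$ is the only child of $u_i$ that meets a line of $G_\emptyset$, so tags are carried along with the nodes $u_i$. Therefore $u_0$ and $v_0$ are fixed. Hence $G_{\mathbb Z_k\setminus\{0\}}$ is symmetric. ■

For (i), choose an even $k>(2w+6)^{1/\varepsilon}$ of size polynomial in $w$. Then
$$n^{1-\varepsilon}\le(2w+6)\,k^{1-\varepsilon}<k.$$
By Fact 4 and Lemma 6, $R$ returns $G_\emptyset$ iff $X\cong Y$. This decides graph isomorphism in polynomial time.

For (ii), we use two known results. For each $\ell$ there are non-isomorphic graphs $X,Y$ of the same size that counting logic with $\ell$ variables does not distinguish (Cai, Fürer and Immerman, 1992). Two finite structures, possibly with distinguished nodes, satisfy the same formulas of this logic, finitary or infinitary, iff Duplicator wins the bijective game with $\ell$ pebble pairs on them (Hella, 1996). Fix such $X$ and $Y$. By Fact 4, $\mathrm{sym}=1$ for every even $k$.

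Consider the game on $(G_\emptyset,u_i,v_i)$ and $(G_\emptyset,u_{i+1},v_{i+1})$. In each round Duplicator plays the following bijection.

- On the ring it is the shift of indices, and it sends the root at $u_h$ to the root at $u_{h+1}$.
- It maps the copy of $X$ or $Y$ at $u_h$ to the copy at $u_{h+1}$ according to a winning strategy for these two graphs, played separately for each $h$.
- It sends the leaf parent of a tag node to the leaf parent of that node's image. In the separate games, a pebble on such a leaf is treated as a pebble on its child.

Each separate game involves at most $\ell$ pebble pairs, so equalities and edges between pebbled nodes of a copy are preserved. All other equalities and edges between pebbled nodes are preserved by construction. Thus Duplicator wins.

Consequently a formula $\varphi(x,y)$ with $\ell$ variables holds for all the pairs $(u_i,v_i)$ of $G_\emptyset$ or for none of them. Since $I=\mathbb Z_k$ gives no member, an $\ell$-definable representative returns $G_\emptyset=H^\downarrow$. This graph has $k\ge n/(2w+6)$ spurious arrows, and $w$ depends only on $\ell$. ■
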